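# On the Power of Scalar Rewards to Approximate Multi-Objective Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Skalse and Abate proved that if a scalar, Markovian reward induces exactly the policy ordering of a multi-objective task, then so does a linear weighting of the task's rewards. In this paper, we extend that theorem to rewards that are only approximately correct, with optimal bounds. For a Lipschitz utility of unit scale, we show that any reward with worst-case regret $\varepsilon$ can be replaced by a linear weighting with regret at most $\sqrt{2\varepsilon/e}+4\varepsilon$. For a concave utility, this improves to $(\varepsilon^2/e)^{1/3}+4\varepsilon$. Neither bound depends on the number of states, actions or objectives, or on the discount factor. Moreover, both the exponents and the leading constants are optimal. In particular, the best scalar reward can outperform every linear weighting by an unbounded factor, even for the max-min objective. We also treat arbitrary moduli of continuity, non-negative weights, and non-Markovian rewards.

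## 1 Introduction

Most reinforcement learning (RL) algorithms optimise one scalar reward, whereas many tasks involve a trade-off between several. The usual remedy is to add the rewards together with fixed weights. However, there are many other scalar rewards to choose from, and it is natural to ask whether any of them would do better. For exact solutions, the answer is given by Theorem 1 of Skalse and Abate (2023), which we call the *linearity theorem*: a multi-objective RL (MORL) task whose policy ordering is induced by some Markovian reward is also expressed by a linear weighting. As they show, few tasks meet this hypothesis. They leave open what regret is incurred when a scalar reward is used as an approximation instead. In this paper, we determine what becomes of the linearity theorem in that case.

In Section 3, we consider general utility functions. We show that every scalar reward can be converted into a linear weighting whose regret is controlled by that of the original reward. The same weights work for all utilities at once, and the linearity theorem is the exact case of this result. For Lipschitz utilities, the conversion turns regret $\varepsilon$ into regret $O(\varepsilon^{1/2})$.

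In Section 4, we consider concave utilities, which are commonly used to express fairness between objectives. Here, a different choice of weights achieves regret $O(\varepsilon^{2/3})$.

In Section 5, we show that both bounds are tight up to an additive $6\varepsilon$, already with one state, four actions and two rewards. Linear weightings are thus sufficient for expressing a task exactly, but can be far from the best way to approximate it.

In Section 6, we extend the upper bounds to arbitrary bounded functions of the trajectory. Section 7 discusses the results and related work.

## 2 Preliminaries

A *multi-objective Markov decision process* (MOMDP) is a tuple $\langle\mathcal S,\mathcal A,\tau,\mu_0,\mathbf R,\gamma\rangle$. It consists of finite sets of states and actions, a transition function, an initial distribution, rewards $\mathbf R=(R_1,\dots,R_k)$ with $R_i:\mathcal S\times\mathcal A\to\mathbb R$, and a discount $\gamma\in(0,1)$. Outside Section 6, policies are stationary and may be stochastic. For any reward $R$, let $J_R(\pi)$ be the expected discounted return of $\pi$, and let $\mathbf J=(J_{R_1},\dots,J_{R_k})$. A *linear weighting* is a reward $R_w=\sum_i w_iR_i$, so that $J_{R_w}=w\cdot\mathbf J$.

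The discounted occupancy measures of the policies form a polytope (Altman, 1999, Chapter 3), and each $J_R$ is linear in the occupancy measure. Hence the sets
$$P=\{\mathbf J(\pi)\}_\pi\subset\mathbb R^k,\qquad K=\{(\mathbf J(\pi),J_R(\pi))\}_\pi\subset\mathbb R^{k+1}$$
are compact and convex. We fix any norm on $\mathbb R^k$, and let $D$ be the diameter of $P$.

A *utility* is a bounded function $U:P\to\mathbb R$. It is *monotone* if $U(x)\ge U(y)$ whenever $x\ge y$ coordinatewise. Its *modulus of continuity* is
$$\omega_U(\delta)=\sup\{|U(x)-U(y)|:x,y\in P,\ \|x-y\|\le\delta\},$$
and it is *$L$-Lipschitz* if $\omega_U(\delta)\le L\delta$ for all $\delta$.

**Definition 1.** The **regret** of a reward $R$ for a utility $U$ is
$$\mathrm{Reg}_U(R)=\sup\{U(\mathbf J(\pi_1))-U(\mathbf J(\pi_2)):J_R(\pi_1)\le J_R(\pi_2)\}.$$

**A Remark on "Regret":** This is the worst-case regret of Skalse et al. (2024), without their normalisation, and with a non-linear utility in place of the true reward. It is the most utility that can be lost by maximising $R$ over a subset of the policies. It is therefore the quantitative counterpart of asking for the right policy *ordering*, as the linearity theorem does. It depends on $R$ only through the ordering that $R$ induces.

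## 3 General Multi-Objective Problems

We begin with our main result. All proofs are in Appendix A.

**Theorem 1.** *For any MOMDP and any reward $R$, there is a $w\in\mathbb R^k$ such that, for every utility $U$ and every integer $m\ge1$,*
$$\mathrm{Reg}_U(R_w)\le(m+3)\,\mathrm{Reg}_U(R)+\omega_U\!\left(\frac{D}{2em}\right).$$
*If $J_R(\pi)$ is determined by $\mathbf J(\pi)$, then $w$ can be chosen so that $J_R-w\cdot\mathbf J$ is constant. In all cases, there is also a $w\ge0$ for which the inequality holds for every monotone $U$ and every $m$.*

To recover the linearity theorem, suppose that $R$ induces the same ordering as a MORL objective. As in the proof of Skalse and Abate (2023), we take such an objective to compare policies through their vectors $\mathbf J(\pi)$. Then $J_R$ is determined by $\mathbf J$, so $R_w$ induces that ordering too.

Optimising over $m$ gives the following.

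**Corollary 1.** *If $U$ is $L$-Lipschitz and $\mathrm{Reg}_U(R)=\varepsilon$, then the weights of Theorem 1 satisfy*
$$\mathrm{Reg}_U(R_w)\le\sqrt{2LD\varepsilon/e}+4\varepsilon.$$

We can use this to bound the regret of the best scalar reward.

**Corollary 2.** *Let $U$ be $L$-Lipschitz, with $LD>0$, and let $\lambda=\inf_w\mathrm{Reg}_U(R_w)$. Then*
$$\frac{\lambda^2}{25LD}\le\inf_R\mathrm{Reg}_U(R)\le\lambda.$$

The number $\lambda$ depends only on $U$ and the set $P\subset\mathbb R^k$. A calculation in $k$ dimensions therefore limits what any reward design can achieve, however large the environment is.

The reason for the square root is as follows. Two policies with the same vector $\mathbf J$ have the same utility, but $R$ may give them different returns. Call the largest such difference, starting from a given level of return, the *slack* at that level. If the slack is small everywhere, then $R$ is close to a linear weighting. However, the slack is a concave function of the level. So if it is large somewhere, then it is fairly large except near the lowest and highest levels. We can then cross most of the range of $J_R$ in a few steps, each of which changes the utility by at most $\varepsilon$. The worst case lies between these two situations.

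The weights can be found without knowing $U$, by solving one convex quadratic program (see Appendix B).

## 4 Concave Problems

Many MORL utilities are concave, such as the **MaxMin** utility $U(x)=\min_i x_i$. A concave utility cannot be flat at intermediate levels of return and steep at the highest ones. We can exploit this by choosing weights that track $R$ more closely on bad policies than on good ones.

**Theorem 2.** *For any MOMDP, any reward $R$ and any integer $m\ge1$, there is a $w\in\mathbb R^k$ such that, for every concave utility $U$, with $\varepsilon=\mathrm{Reg}_U(R)$,*
$$\mathrm{Reg}_U(R_w)\le\max\left\{(m+3)\varepsilon+\omega_U\!\left(\frac{D}{8em^2}\right),\ (2m+2)\varepsilon\right\}.$$
*There is also a $w\ge0$ for which this holds for every monotone concave $U$. Both statements remain true with "convex" in place of "concave".*

**Corollary 3.** *If $U$ is $L$-Lipschitz and either concave or convex, and $\mathrm{Reg}_U(R)=\varepsilon$, then there is a $w$, non-negative if $U$ is monotone, with*
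$$\mathrm{Reg}_U(R_w)\le(LD\varepsilon^2/e)^{1/3}+4\varepsilon.$$

## 5 Tasks That Are Poorly Approximated by Linear Weightings

The linearity theorem might suggest that the best linear weighting is always within a constant factor of the best scalar reward. We now show that this is false, and that the losses in Sections 3 and 4 are unavoidable.

**Definition 2.** An **$\varepsilon$-instance** consists of a MOMDP with one state, four actions, two rewards and $D=1$ in the maximum norm, a monotone utility $U$, and a reward $R$ with $\mathrm{Reg}_U(R)\le\varepsilon$. Its **linear regret** is $\inf_{w\in\mathbb R^2}\mathrm{Reg}_U(R_w)$.

**Theorem 3.** *Let $\gamma\in(0,1)$ and $\varepsilon>0$. There are $\varepsilon$-instances with discount $\gamma$ of each of the following kinds.*

*(a) If $\varepsilon<1/(2e)$: $U$ is $1$-Lipschitz, and the linear regret is at least $\sqrt{2\varepsilon/e}-2\varepsilon$.*

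*(b) If $\varepsilon<1/(8e)$: $U$ is concave and $1$-Lipschitz, and the linear regret is at least $(\varepsilon^2/e)^{1/3}-2\varepsilon$.*

*(c) If $\varepsilon\le1/64$: $U$ is the MaxMin utility, and the linear regret is at least $\varepsilon^{2/3}/2$.*

*(d) For any $\varepsilon$: $U$ is continuous with range $[-\frac12,\frac12]$, and the linear regret is at least $\frac12$. Here the MOMDP and $R$ do not depend on $\varepsilon$.*

*(e) If $\psi:[0,\infty)\to[0,\infty)$ is continuous, concave and non-decreasing, with $\psi(0)=0$ and $\varepsilon\le\psi(1/8)$: $\omega_U\le2\psi$, and the linear regret is at least*
$$\frac1{11}\inf_{m\ge1}\left[(m+3)\varepsilon+2\psi\!\left(\frac1{2em}\right)\right].$$

Parts (a) and (b) match Corollaries 1 and 3 up to an additive $6\varepsilon$. Part (c) shows that the exponent $2/3$ already occurs for a standard objective. Part (d) shows that no bound in terms of $\varepsilon$ and the range of $U$ alone can tend to zero with $\varepsilon$. Part (e) shows that the dependence on $\omega_U$ in Theorem 1 is correct, up to a constant factor, for every concave modulus.

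In these examples, $P$ is a quadrilateral. The reward $R$ is minimal along the whole of one edge, and maximal along the whole of the opposite edge. These edges are not parallel, so no non-zero linear weighting is constant on both.

The examples are also as small as possible. If $P$ is a simplex, we can choose a point of $K$ above each of its vertices. The convex hull of these points lies in $K$, and is the graph of an affine function on $P$. This gives a $w$ with $\mathrm{Reg}_U(R_w)\le\mathrm{Reg}_U(R)$. A gap therefore requires at least two rewards and, if there is only one state, at least four actions.

## 6 Non-Markovian Rewards

One might hope to do better by giving the scalar reward a memory, for example with a reward machine (Toro Icarte et al., 2022). If the agent may also use memory, then the same limits apply.

**Theorem 4.** *Let $\mathcal S$ and $\mathcal A$ be countable, and let $\pi$ range over all history-dependent stochastic policies. Replace $J_{R_1},\dots,J_{R_k}$ and $J_R$ by the expectations of arbitrary bounded measurable functions of the trajectory. Then the regret bounds of Theorems 1–2 and Corollaries 1–3 hold for all uniformly continuous utilities that satisfy their respective hypotheses.*

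In particular, suppose that the $k$ objectives are Markovian with a common discount, and that $U$ is Lipschitz. If any bounded function of the trajectory achieves regret $\varepsilon$, then a *Markovian* reward achieves regret $O(\sqrt\varepsilon)$.

The choice of policy class matters here. Consider one state and two actions, and let the single objective be the probability $x$ with which a stationary policy takes the first action. The event "the first action is taken at time 0 and the second at time 1" has probability $x(1-x)$. On stationary policies, its indicator has regret $0$ for $U(x)=x(1-x)$, whereas every linear weighting has regret $1/4$.

## 7 Discussion

We have determined how much a general scalar reward can gain over a linear weighting. When $LD=1$, the largest linear regret that is compatible with scalar regret $\varepsilon$ is $\sqrt{2\varepsilon/e}+O(\varepsilon)$ for Lipschitz utilities, and $(\varepsilon^2/e)^{1/3}+O(\varepsilon)$ for concave ones.

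This has two consequences for reward design. If all linear weightings have regret comparable to $LD$, then so does every scalar reward. On the other hand, if some linear weighting is already fairly accurate, then searching over all rewards can reduce the regret much further. A reward learning method that fits only the weights may miss this gain.

Some questions remain. We have not determined the $O(\varepsilon)$ terms, or the optimal constant for MaxMin, which lies between $1/2$ and $e^{-1/3}\approx0.717$. It would also be interesting to replace the worst case over pairs of policies with an average.

### 7.1 Related Work

Our starting point is Skalse and Abate (2023), whose linearity theorem is an RL analogue of the aggregation theorem of Harsanyi (1955). Both results concern exact representation.

The closest quantitative result is due to Nascimento (2025), who proves a stability version of Harsanyi's theorem. If an expected utility violates a Pareto condition by at most $\delta$, then it is within $\delta/2$ of a weighted sum of the individual utilities plus a constant. The case of our Lemma 1 in which $h$ is constant is that result, and our proof of the lemma is a similar duality argument. However, $\delta$ is measured in the units of the aggregate expected utility, which for us is $J_R$. We assume only that the *ordering* of $J_R$ is nearly correct for a non-linear $U$, and Theorem 3(d) shows that this need not make $\delta$ small. The chaining argument, the choice of a non-constant $h$, and the lower bounds are what we add.

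Chambers and Echenique (2025) prove stability results for a single decision maker. For example, they show that $\varepsilon$-violations of the independence axiom on $n$ prizes give a utility within $n^2\varepsilon$ of an expected utility. Their question is whether an approximating expected utility exists. Ours is whether it can be taken from the span of given objectives.

Skalse et al. (2024) bound the worst-case regret between two Markovian rewards in terms of a distance between them. We use their notion of regret, but our true objective need not be a reward, and this is the source of the fractional exponents.

There is also a larger literature on exact expressivity. Abel et al. (2021) give tasks that no Markovian reward expresses, and Bowling et al. (2023) axiomatise the preferences that such rewards can represent. Pitis (2023) applies Harsanyi's theorem to objectives with different discounts, Subramani et al. (2024) compare seventeen formalisms by the policy orderings they express, and Shakerinava et al. (2025) characterise lexicographic rewards. Our results complement this work by measuring what happens when exact representation fails.

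## Appendix A: Proofs

### A.1 Lemmas for the Upper Bounds

The upper bounds use only that $K$ is compact and convex. If $J_R$ is constant, then $w=0$ induces the same ordering as $R$, and Theorems 1 and 2 are immediate. Otherwise, a positive affine change of $R$ lets us assume that $J_R$ has range $[0,1]$. From here on, $s$ and $t$ denote levels of return.

We treat signed and non-negative weights together. In the *signed case*, let $C=\{0\}\subset\mathbb R^k$ and $C^*=\mathbb R^k$. In the *monotone case*, let $C=C^*=\mathbb R^k_{\ge0}$, and consider only monotone utilities. In both cases, $x-y\in C$ implies $U(y)\le U(x)$. Let
$$Z=\{(s,t):\text{there are }(x,s),(y,t)\in K\text{ with }x-y\in C\}.$$
This is a compact convex subset of $[0,1]^2$ that contains the diagonal. Hence the *slack*
$$d(s)=\max\{t-s:(s,t)\in Z\}$$
is concave on $[0,1]$, and $0\le d(s)\le1-s$. It does not depend on $U$.

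**Lemma 1.** *If $h$ is affine and $h\ge d$ on $[0,1]$, then there is a $w\in C^*$ with*
$$t-s-h(s)\le w\cdot(y-x)\qquad\text{for all }(x,s),(y,t)\in K.\tag{1}$$

*Proof.* We use two facts from Rockafellar (1970). A linear map sends the relative interior of a convex set onto the relative interior of its image (Theorem 6.6). A convex program over a convex set $Y$, with finitely many affine constraints, has Lagrange multipliers if its value is finite and some feasible point lies in the relative interior of $Y$ (Theorem 28.2).

Let
$$Y=\{(x-y,\ t-s-h(s)):(x,s),(y,t)\in K\},$$
which is compact and convex. Consider maximising $z$ over $(v,z)\in Y$, subject to $v\in C$. The projection of $Y$ to $\mathbb R^k$ is the symmetric convex set $P-P$, whose relative interior contains $0$. So the relative interior of $Y$ contains a feasible point. The value is finite, and it is at most $0$ because $h\ge d$. The multipliers therefore give a $w\in C^*$ with $z+w\cdot v\le0$ on $Y$, which is (1). ∎

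Now fix $U$, and write $\varepsilon=\mathrm{Reg}_U(R)$ and $\omega=\omega_U$. For $t\ge0$, define
$$F(t)=\sup\{U(x):(x,s)\in K,\ s\le t\}.$$
This function is non-decreasing, and it is constant on $[1,\infty)$.

**Lemma 2.**

*(i) If $(x,t)\in K$, then $U(x)\le F(t)\le U(x)+\varepsilon$.*

*(ii) If $s\in[0,1]$ and $0\le t\le s+d(s)$, then $F(t)\le F(s)+\varepsilon$.*

*(iii) If $s,t\in[0,1]$, $\delta\ge0$ and $t-s\le\delta$, then $F(t)-F(s)\le\varepsilon+\omega(D\delta)$.*

*(iv) If $U$ is concave, then $F$ is concave on $[0,\infty)$.*

*(v) If $h\ge0$ on $[0,1]$ and $w$ satisfies (1), then*
$$\mathrm{Reg}_U(R_w)\le\varepsilon+\sup_{s\in[0,1]}\big[F(s+h(s))-F(s)\big].$$

*Proof.* Part (i) follows from the definitions of $F$ and $\varepsilon$.

For (ii), choose $(x,s)$ and $(y,s+d(s))$ in $K$ with $x-y\in C$. By (i),
$$F(t)\le F(s+d(s))\le U(y)+\varepsilon\le U(x)+\varepsilon\le F(s)+\varepsilon.$$

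For (iii), we may assume that $t>s$. Choose $(x^0,0),(x^1,1)\in K$, and let $x^u=(1-u)x^0+ux^1$. Then $(x^u,u)\in K$ for $u\in[0,1]$, and $\|x^t-x^s\|\le D\delta$. By (i), $F(t)-F(s)\le U(x^t)+\varepsilon-U(x^s)\le\varepsilon+\omega(D\delta)$.

For (iv), let $(x,s),(x',s')\in K$ with $s\le t$ and $s'\le t'$, and let $\theta\in[0,1]$. Since $K$ is convex and $U$ is concave, $F(\theta t+(1-\theta)t')\ge\theta U(x)+(1-\theta)U(x')$. Now take suprema.

For (v), let $(x,s),(y,t)\in K$ with $w\cdot y\le w\cdot x$. Then (1) gives $t\le s+h(s)$. By (i), $U(y)-U(x)\le F(s+h(s))-F(s)+\varepsilon$. ∎

The next lemma is the chaining argument. It takes $m+1$ steps using part (ii), and covers the remaining distance using part (iii).

**Lemma 3.** *Let $T\in[0,1]$ satisfy $W:=d(T)>0$, so that $T<1$. Let $\eta\ge0$, $s\in[0,1]$ and $v\ge s$. Suppose that one of the following holds:*

*(A) $s<T$, $v\le T+W$, and $v\le s+\rho(s+\eta)$, where $\rho=W/T$;*

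*(B) $s\ge T$ and $v\le s+\rho(1-s+\eta)$, where $\rho=W/(1-T)$.*

*Then, for every integer $m\ge1$,*
$$F(v)-F(s)\le(m+2)\varepsilon+\omega\!\left(\frac{D\eta}{em}\right).$$

*Proof.* We will use that
$$z(1-z)^m\le ze^{-mz}\le\frac1{em}\qquad\text{for }z\in[0,1].\tag{2}$$

Suppose (A) holds. Since $d$ is concave and $d(0)\ge0$, we have $d(u)\ge\rho u$ on $[0,T]$. Let $v_j=v/(1+\rho)^j$. For $j\ge1$ we have $v_j\le(T+W)/(1+\rho)=T$, and so
$$v_{j-1}=v_j+\rho v_j\le v_j+d(v_j).$$
Lemma 2(ii) thus gives $F(v)\le F(v_{m+1})+(m+1)\varepsilon$. Moreover, $v\le(1+\rho)s+\rho\eta$, so
$$v_{m+1}-s\le\frac{\eta\rho}{(1+\rho)^{m+1}}\le\frac{\eta}{em},$$
by (2) with $z=\rho/(1+\rho)$. Applying Lemma 2(iii) to $s$ and $v_{m+1}$ completes this case.

Suppose (B) holds. We may replace $v$ by $\min\{v,1\}$ without changing $F(v)$. Since $W\le1-T$, we have $\rho\le1$. Concavity gives $d(u)\ge\rho(1-u)$ on $[T,1]$. Let $s_j=1-(1-\rho)^j(1-s)$, with $s_0=s$. Then $s_j\in[T,1]$ and
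$$s_{j+1}=s_j+\rho(1-s_j)\le s_j+d(s_j).$$
Hence $F(s_{m+1})\le F(s)+(m+1)\varepsilon$. The hypothesis on $v$ says that $(1-\rho)(1-s)\le1-v+\rho\eta$. Therefore
$$v-s_{m+1}\le(1-\rho)^m(1-v+\rho\eta)-(1-v)\le\eta\rho(1-\rho)^m\le\frac{\eta}{em}.$$
Applying Lemma 2(iii) to $s_{m+1}$ and $v$ completes the proof. ∎

Our last lemma supplies the affine function $h$.

**Lemma 4.** *Suppose $d$ is not identically zero, and let $q:\mathbb R\to(0,\infty)$ be differentiable. Then there is a $T\in[0,1]$ with $W:=d(T)>0$ such that*
$$h(s):=W\left(1+\frac{q'(T)}{q(T)}(s-T)\right)\ge d(s)\qquad\text{for all }s\in[0,1].$$

*Proof.* The function $(t-s)/q(s)$ attains its maximum on the compact set $Z$. So $d/q$ attains a positive maximum at some $T$, and $d\le Wq/q(T)$ on $[0,1]$. For $\theta\in(0,1]$, concavity gives
$$d(s)-W\le\frac{d(T+\theta(s-T))-W}{\theta}\le\frac{W}{q(T)}\cdot\frac{q(T+\theta(s-T))-q(T)}{\theta}.$$
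Now let $\theta\to0$. ∎

### A.2 General Multi-Objective Problems

*Proof of Theorem 1.* Suppose first that $d$ is identically zero. In the signed case, this happens exactly when $J_R$ is determined by $\mathbf J$. Apply Lemma 1 with $h=0$. Exchanging the two points in (1) shows that it holds with equality, so $J_R-w\cdot\mathbf J$ is constant and $\mathrm{Reg}_U(R_w)=\varepsilon$. Multiplying $w$ by a positive constant undoes the normalisation of $R$.

Otherwise, apply Lemma 4 with $q(s)=\sqrt{s^2+(1-s)^2}$. Writing $Q=T^2+(1-T)^2$, we obtain
$$h(s)=\frac WQ\big[Ts+(1-T)(1-s)\big].\tag{3}$$
Let $w\in C^*$ satisfy (1) for this $h$. It depends on neither $U$ nor $m$. We claim that Lemma 3 applies to every $s\in[0,1]$, with $v=s+h(s)$ and $\eta=\frac12$. Note that $T(1-T)\le Q/2$.

If $s<T$, then
$$h(s)=\frac WT\cdot\frac{T^2s+T(1-T)(1-s)}{Q}\le\frac WT\left(s+\frac12\right).$$
Moreover, since $W\le1-T$, the slope of $h$ is
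$$\frac{W(2T-1)}Q\ge-\frac{W(1-T)}Q\ge-\frac{(1-T)^2}Q\ge-1.$$
So $s+h(s)\le T+h(T)=T+W$, and (A) holds.

If $s\ge T$, then
$$h(s)=\frac W{1-T}\cdot\frac{T(1-T)s+(1-T)^2(1-s)}{Q}\le\frac W{1-T}\left(\frac12+1-s\right),$$
so (B) holds.

Thus $F(s+h(s))-F(s)\le(m+2)\varepsilon+\omega(D/(2em))$ for all $s\in[0,1]$, and Lemma 2(v) gives the result. ∎

*Proof of Corollary 1.* The bound of Theorem 1 is at most $(m+3)\varepsilon+LD/(2em)$. If $\varepsilon=0$, let $m\to\infty$. If $LD=0$, take $m=1$. Otherwise, let $m_0=\sqrt{LD/(2e\varepsilon)}$ and $m=\lceil m_0\rceil$. The bound is then at most $(m_0+4)\varepsilon+m_0\varepsilon=\sqrt{2LD\varepsilon/e}+4\varepsilon$. ∎

*Proof of Corollary 2.* The upper bound holds because each $R_w$ is a reward. Every reward has regret $\varepsilon\le LD$, so Corollary 1 gives $\lambda\le5\sqrt{LD\varepsilon}$. This is the lower bound. ∎

### A.3 Concave Problems

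*Proof of Theorem 2.* If $d$ is identically zero, we argue as in Theorem 1. Otherwise, let $\kappa=2m$, and apply Lemma 4 with $q(s)=e^{\kappa s}$. This gives
$$h(s)=W\big(1+\kappa(s-T)\big).$$
Since $h(0)\ge d(0)\ge0$, we have $\kappa T\le1$. Let $w$ be given by Lemma 1, and let $U$ be concave.

If $s<T$, then $s+h(s)\le T+W$, because $h$ is increasing. Moreover,
$$h(s)=\frac WT\big[\kappa Ts+T(1-\kappa T)\big]\le\frac WT\left(s+\frac1{4\kappa}\right).$$
So condition (A) of Lemma 3 holds with $\eta=1/(8m)$, and
$$F(s+h(s))-F(s)\le(m+2)\varepsilon+\omega\!\left(\frac D{8em^2}\right).$$

If $s\ge T$, then $W\le h(s)\le(1+\kappa)W$. Using the concavity of $F$ twice, and then Lemma 2(ii), we get
$$F(s+h(s))-F(s)\le F(T+h(s))-F(T)\le\frac{h(s)}W\big[F(T+W)-F(T)\big]\le(2m+1)\varepsilon.$$
Lemma 2(v) now gives the bound.

For convex $U$, apply this result to the rewards $-\mathbf R$ and $-R$, and the concave utility $x\mapsto-U(-x)$. This transformation preserves $D$, the modulus of continuity, monotonicity, and the regrets of $R$ and of each $R_w$. ∎

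*Proof of Corollary 3.* If $\varepsilon=0$ or $LD=0$, use Corollary 1. Otherwise, let $m_0=(LD/(8e\varepsilon))^{1/3}$ and $m=\lceil m_0\rceil$. Then $LD/(8em^2)\le m_0\varepsilon$. Both terms in Theorem 2 are therefore at most $2m_0\varepsilon+4\varepsilon$, and $2m_0\varepsilon=(LD\varepsilon^2/e)^{1/3}$. ∎

### A.4 Lower Bounds

For $\alpha,\beta\in(0,1)$, consider one state and four actions, with rewards equal to $1-\gamma$ times the following values.

| Action | $R_1$ | $R_2$ | $R$ |
|---|---|---|---|
| 1 | $0$ | $0$ | $0$ |
| 2 | $0$ | $\alpha$ | $0$ |
| 3 | $1-\beta$ | $1$ | $1$ |
| 4 | $1$ | $1$ | $1$ |

A policy with action probabilities $p_1,\dots,p_4$ has
$$J_R=t:=p_3+p_4,\qquad\mathbf J=(t-\beta p_3,\ t+\alpha p_2).$$
The set $P$ lies in $[0,1]^2$ and contains its diagonal, so $D=1$.

**Lemma 5.** *Let $U$ be monotone, and define*
$$\begin{aligned}
E(t)&=U\big(t,\,t+\alpha(1-t)\big)-U\big((1-\beta)t,\,t\big),\\
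G_0&=U(\alpha/2,\alpha/2)-U(0,\alpha),\\
G_1&=U(1-\beta,1)-U(1-\beta/2,1-\beta/2).
\end{aligned}$$
*Then $\mathrm{Reg}_U(R)\le\sup_{t\in[0,1]}E(t)$, and $\mathrm{Reg}_U(R_w)\ge\min\{G_0,G_1\}$ for all $w\in\mathbb R^2$.*

*Proof.* If $(y,t),(x,s)\in K$ and $t\le s$, then $y\le(t,t+\alpha(1-t))$ and $x\ge((1-\beta)t,t)$. This gives the first claim.

If $w_1+w_2\le0$, then $R_w$ weakly prefers $(0,0)$ to $(1,1)$. Its regret is then the whole range of $U$, which is at least $G_0$. Otherwise, rescale so that $w=(1-\theta,\theta)$ with $\theta\in\mathbb R$. If $\theta\ge\frac12$, then $w\cdot(0,\alpha)\ge\alpha/2=w\cdot(\alpha/2,\alpha/2)$, so the regret is at least $G_0$. If $\theta\le\frac12$, then $w\cdot(1-\beta,1)\le1-\beta/2=w\cdot(1-\beta/2,1-\beta/2)$, so the regret is at least $G_1$. ∎

*Proof of Theorem 3.* Parts (a), (d) and (e) share one construction. Let $\alpha=\beta\le\frac12$, and let $\psi$ be continuous, concave and non-decreasing, with $\psi(0)=0$. Define
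$$\phi(y)=\inf_{n\in\{0,1,2,\dots\}}\Big[n\varepsilon+\psi\big((1-\alpha)^n\min\{y,\alpha/2\}\big)\Big],\qquad U(x)=\phi(x_1)-\phi(1-x_2).$$
The function $\phi$ is concave and non-decreasing, is constant on $[\alpha/2,\infty)$, and satisfies $0\le\phi\le\psi$. It is therefore subadditive, so $|\phi(y)-\phi(y')|\le\psi(|y-y'|)$. Thus $U$ is monotone and $\omega_U\le2\psi$.

Since $\min\{(1-\alpha)y,\alpha/2\}\ge(1-\alpha)\min\{y,\alpha/2\}$, shifting $n$ by one shows that $\phi(y)\le\phi((1-\alpha)y)+\varepsilon$. Now
$$E(t)=\big[\phi(t)-\phi((1-\alpha)t)\big]+\big[\phi(1-t)-\phi((1-\alpha)(1-t))\big].$$
Each bracket is at most $\varepsilon$. The first vanishes for $t\ge\frac12$, because then $(1-\alpha)t\ge\frac14\ge\alpha/2$. Likewise, the second vanishes for $t\le\frac12$. So $\mathrm{Reg}_U(R)\le\varepsilon$. Since $1-\alpha\ge\alpha/2$, substitution gives $G_0=G_1=\phi(\alpha/2)$. It remains to choose $\psi$ and $\alpha$.

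**Part (a).** Let $\psi(y)=y$, $r=\sqrt{2e\varepsilon}<1$ and $\alpha=r/(1+r)<\frac12$. On $P$ we have $x_2-x_1\le\alpha<1-\alpha$. So each point of $P$ has $x_1>\alpha/2$ or $1-x_2>\alpha/2$, and near that point $U$ is a $1$-Lipschitz function of a single coordinate. Since $P$ is convex, $U$ is $1$-Lipschitz on $P$.

Next, $1-\alpha=1/(1+r)\ge e^{-r}$, and $e^{1-rn}\ge2-rn$. Also, $\alpha r/(2e)\le r^2/(2e)=\varepsilon$. Hence, for every $n$,
$$n\varepsilon+\frac\alpha2(1-\alpha)^n\ge n\varepsilon+\frac\alpha{2e}(2-rn)\ge\frac\alpha e.$$
Therefore $\phi(\alpha/2)\ge\alpha/e\ge(r-r^2)/e=\sqrt{2\varepsilon/e}-2\varepsilon$.

**Part (d).** Let $\alpha=\frac12$ and $\psi(y)=\min\{Ny,\frac12\}$, where $N=2^{1+1/(2\varepsilon)}$. For $n\le1/(2\varepsilon)$ we have $\psi(2^{-n-2})=\frac12$, and for larger $n$ we have $n\varepsilon>\frac12$. So $\phi(\alpha/2)=\frac12$. The range of $U$ runs from $U(0,0)=-\frac12$ to $U(1,1)=\frac12$.

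**Part (e).** Let $M\ge1$ be the largest integer with $M\varepsilon\le\psi(1/(8M))$, and let $\alpha=1/(2M)$. For $n\le M$ we have $(1-\alpha)^n\ge1-n\alpha\ge\frac12$, so $\psi((1-\alpha)^n\alpha/2)\ge M\varepsilon$. For larger $n$ we have $n\varepsilon>M\varepsilon$. Thus $\phi(\alpha/2)\ge M\varepsilon$. On the other hand, for $m=M+1$, the concavity of $\psi$ and the maximality of $M$ give
$$(m+3)\varepsilon+2\psi\!\left(\frac1{2em}\right)\le(m+3)\varepsilon+\frac8e\,\psi\!\left(\frac1{8m}\right)\le(4m+3)\varepsilon\le11M\varepsilon.$$

**Part (b).** Here we use a different utility. Let
$$\beta=2(e\varepsilon)^{1/3}<1,\qquad\alpha=\frac{\beta^2}4,\qquad c=\frac{(1-\beta)\alpha}{2e},\qquad\sigma=\frac\beta{2e}.$$
Then $c\beta/(1-\beta)=\sigma\alpha=\varepsilon$. Define
$$g(u)=\min\{1,\max\{c/u,\sigma\}\},\qquad\Phi(y)=\int_0^yg(u)\,du,\qquad U(x)=\Phi\big(\min\{x_1,(1-\beta)x_2\}\big).$$
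Since $g$ is non-increasing with values in $[\sigma,1]$, the utility $U$ is monotone, concave and $1$-Lipschitz.

We have $E(0)=0$. For $t>0$, let $y=(1-\beta)t$. The two arguments of $\Phi$ in $E(t)$ are $y$ and a number that is at most $y+\min\{\beta y/(1-\beta),\alpha\}$. Hence
$$E(t)\le\max\left\{\frac cy,\sigma\right\}\cdot\min\left\{\frac{\beta y}{1-\beta},\alpha\right\}\le\max\left\{\frac{c\beta}{1-\beta},\sigma\alpha\right\}=\varepsilon.$$
Moreover,
$$G_0=\Phi(ec)\ge c+\int_c^{ec}\frac cu\,du=2c,\qquad G_1=\Phi(1-\beta)-\Phi\big((1-\beta)(1-\beta/2)\big)\ge\frac{\sigma(1-\beta)\beta}2.$$
Both lower bounds equal $(1-\beta)\beta^2/(4e)=(\varepsilon^2/e)^{1/3}-2\varepsilon$.

**Part (c).** Let $\beta=\varepsilon^{1/3}\le\frac14$, $\alpha=\beta^2$, and $U(x)=\min\{x_1,\alpha/2+\beta x_2\}$. If $(1-\beta)t\ge\alpha/2+\beta t$, then $E(t)\le\beta\alpha(1-t)\le\varepsilon$. Otherwise $t<\alpha/(2-4\beta)\le\alpha$, and $E(t)\le t-(1-\beta)t\le\alpha\beta=\varepsilon$.

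We have $G_0=\alpha/2$. Since $\alpha/2+\beta\le1-\beta$, we also have $G_1=\beta^2/2$. Both equal $\varepsilon^{2/3}/2$. Finally, replace $R_2$ by $(1-\gamma)\alpha/2+\beta R_2$. This turns $U$ into the MaxMin utility, keeps $D=1$, and does not change the set of orderings induced by linear weightings. ∎

### A.5 Non-Markovian Rewards

*Proof of Theorem 4.* The set $K$ is bounded. To see that it is convex, we use the mixing construction of Kuhn (1953). Given $\pi_1,\pi_2$ and $\theta\in[0,1]$, let $p_i(H)$ be the probability under $\pi_i$ of a finite history $H$ that ends in a state. Let $p=\theta p_1+(1-\theta)p_2$. When $p(H)>0$, define
$$\pi(a\mid H)=\frac{\theta p_1(H)\pi_1(a\mid H)+(1-\theta)p_2(H)\pi_2(a\mid H)}{p(H)},$$
and define $\pi$ arbitrarily otherwise. By induction on length, $\pi$ gives each history $H$ probability $p(H)$. Its trajectory distribution is therefore the $\theta$-mixture of those of $\pi_1$ and $\pi_2$, so $K$ is convex.

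The closure $\overline K$ is thus compact and convex, and it projects onto $\overline P$, which has diameter $D$. A uniformly continuous $U$ extends continuously to $\overline P$, and the extension preserves concavity and convexity.

Fix $z_0$ in the relative interior of $K$. For $\theta\in(0,1]$, the map $z\mapsto(1-\theta)z+\theta z_0$ sends $\overline K$ into $K$ (Rockafellar, 1970, Theorem 6.1). It preserves the order of any two points in each coordinate, and does not increase the distance between their projections. Letting $\theta\to0$ shows that passing to the closure changes neither $\mathrm{Reg}_U(R)$ nor $\omega_U$, and preserves monotonicity. We can therefore apply the proofs in A.1–A.3 to $\overline K$, and restrict the resulting bounds to $K$. ∎

## Appendix B: A Method for Computing the Weights

Consider a finite MOMDP, with $J_R$ normalised to have range $[0,1]$. Write $h(s)=(1-s)h_0+sh_1$. Condition (1) is then equivalent to
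$$\max_\pi J_{R-R_w}(\pi)+\max_\pi J_{R_w-(1+h_1-h_0)R}(\pi)\le h_0.\tag{4}$$
Each maximum is the minimum of $\mu_0\cdot V$ over the vectors $V\in\mathbb R^{\mathcal S}$ that satisfy the Bellman inequalities for the corresponding reward. Both rewards are affine in $(w,h_0,h_1)$. So (4) can be written using $2|\mathcal S|$ auxiliary variables and $2|\mathcal S||\mathcal A|+1$ linear inequalities.

Now minimise $h_0^2+h_1^2$, subject to these inequalities and $w\in C^*$. If $d$ is identically zero, then the optimum is $h=0$. Otherwise, let $T$ and $W$ be as in the proof of Theorem 1. Condition (1) with $w\in C^*$ implies $h\ge d$, so every feasible point has $(1-T)h_0+Th_1\ge W$. By the Cauchy–Schwarz inequality, the unique point of least norm in this half-plane is $(W/Q)(1-T,T)$. This is the function (3), which is feasible by Lemma 1. Hence every optimal solution of this convex quadratic program provides weights with the regret guarantee of Theorem 1.
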